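# Logarithmically Many Hidden Nodes Can Break the Parametric Rate in Joint Network Topology Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how accurately $K$ related networks can be inferred from $R$ Gaussian graph-stationary signals when $O$ nodes are observed, $H$ nodes are hidden, and the filters are unknown. Assuming $H\ll O$, Navarro et al. bound the error of a convex estimator by a sampling term of order $R^{-1/2}$ plus a term due to the hidden nodes. We show that this assumption is far too weak for any estimator to reach the sampling rate in the worst case.

Take any observed graphs of spectral norm at most $\lambda$, any positive Lipschitz power spectra, and a bound $W>\lambda$ on the norm of the full networks. We attach on the order of $\log R$ hidden nodes, of degree at most five and with signed weights, that force an error of order $(O^4R)^{-\omega/2}$ on one edge weight. Here $\omega<1$ is any number above $\frac2\pi\arcsin(\lambda/W)$, and $K$ is arbitrary. If $W\ge10\lambda$, a variant with nonnegative weights gives the exponent $7/16$.

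We prove matching upper bounds for estimating a single unknown edge of a torus, with hidden nodes attached at its endpoints and power spectra that are nonconstant polynomials outside at most $H$ eigenvalues. In that problem, error $\mathrm{poly}(O)/\sqrt R$ is attainable if and only if $H\lesssim\log O$, and the arcsine exponent is exact in an explicit range beyond this threshold.

## I. Introduction

Many data sets are naturally indexed by the nodes of a graph, and the graph itself often has to be learned from the data. Graph stationarity is a flexible model for this task. It requires the covariance of the signals to be a polynomial of the graph shift operator (GSO), and leaves the polynomial unspecified [2], [3]. When several networks share most of their edges, they can be estimated jointly [4].

In practice some nodes are never measured. Navarro, Rey, Buciulea, Marques, and Segarra [1] handle joint inference in this setting by introducing auxiliary matrices for the influence of the hidden nodes. They assume that the hidden nodes are far fewer than the observed ones. Their Theorem 2 bounds the $\ell_1$ error by a conditioning constant times $\epsilon_R+\alpha$, where $\epsilon_R$ decays as $R^{-1/2}$ and $\alpha$ is the error in the auxiliary matrices. They do not show that $\alpha$ decays. This leaves open whether a better analysis, a better estimator, or more graphs could yield an error of $\mathrm{poly}(O)/\sqrt R$.

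We show that none of these can, uniformly over the hidden subnetworks. Hidden nodes can create graph frequencies outside the spectrum of the observed graph. Since the filter is unknown at those frequencies, they can absorb almost all the evidence about an observed edge. How much evidence survives is determined by the arcsine measure of the observed spectrum. For example, if the hidden nodes may double the spectral norm, the exponent of $R$ drops from $1/2$ to at most $1/6$.

**Related work and contributions.** Recovery guarantees without hidden nodes appear in [3], [4]. Estimators for stationary signals with hidden nodes are developed in [1], [5], [6]. We know of no statistical lower bound for that model. For Gaussian Markov random fields (GMRFs), hidden nodes add a low-rank term to the precision matrix [7], and Peng and Shen [8] prove minimax bounds of order $R^{-1/2}$ for such decompositions. A low-rank term that is also sparse can be mistaken for an edge [7], but that ambiguity is tied to one filter. The networks built here defeat all positive Lipschitz power spectra at once, even where the edge is identifiable from exact covariances.

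Several of our tools come from elsewhere. Exponents given by harmonic measure are classical in analytic continuation [9], and optimal versions appear in [10], [11]. Building indistinguishable hypotheses by duality with an approximation problem follows [12]. Changing the masses of chosen eigenvalues is familiar from inverse spectral theory [13], and simulating an interaction through high-energy modes is the idea behind perturbation gadgets [14].

Our contributions are the following.

- For any observed graph of norm below $W$, we construct two sparse, signed hidden extensions of norm at most $W$ that differ on an observed edge and generate nearly identical stationary models. This gives a lower bound for every estimator and every $K$ (Theorem 1 and Corollary 1).
- We obtain a weaker exponent, still below $1/2$, with nonnegative weights when $W$ is at least ten times the observed norm (Corollary 2).
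- We prove a converse stability inequality for one unknown edge, under polynomial power spectra and a spectral condition on the graph (Theorem 2).
- For that single-edge problem on tori, we determine the tolerable order of $H$ and the exact error exponent (Theorem 3). For dense random graphs, we show that $o(O)$ hidden nodes with signed weights can make one edge cost superpolynomially many signals (Corollary 3).

Section II collects background, and Section III states the estimation problem. Section IV describes the hidden subnetworks. Section V gives the lower and upper bounds, which Section VI evaluates on two graph families. Section VII concludes, and the appendices contain the proofs.

## II. Fundamentals

**Notation.** We write $\|\cdot\|$ for the Euclidean or spectral norm. The Frobenius, nuclear, and entrywise $\ell_1$ norms are $\|\cdot\|_F$, $\|\cdot\|_*$, and $\|\cdot\|_1$. For $i\ne j$, let $E_{ij}=e_ie_j^\top+e_je_i^\top$. The length of a set $F\subset\mathbb R$ is $|F|$. The letter $c$ denotes positive absolute constants and $c_L$ denotes positive constants depending only on $L$; both may change between occurrences. We write $a\lesssim b$ if $a/b$ is bounded and $a\ll b$ if $a/b\to0$.

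**Graph stationarity.** As in [1], an *adjacency matrix* is a real symmetric matrix with zero diagonal, and its entries may have either sign. A centered signal is stationary on $S$ if its covariance is a polynomial in $S$. By interpolation, this means $C=f(S)$ for a function $f$ that is nonnegative on the eigenvalues. We call $f$ the *power spectrum*. The principal submatrix of $M$ on the observed nodes is $M_{\mathcal O}$.

All networks will satisfy $\|S\|\le W$. We call $f$ *$\kappa$-regular* if $1\le f\le\kappa$ on $[-W,W]$ and $f$ is $(\kappa/W)$-Lipschitz there. After rescaling, every positive Lipschitz function on this interval is $\kappa$-regular for some $\kappa$.

**The arcsine measure.** Let $\rho$ be the probability measure on $[-W,W]$ with density $1/(\pi\sqrt{W^2-x^2})$. Then $\rho([-\lambda,\lambda])=\frac2\pi\arcsin(\lambda/W)$. For $W=1$,
$$\rho(F)\le\sqrt{|F|/2}.\tag{1}$$
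Indeed, among sets of a given length the measure is largest for two equal end intervals, and $\arccos(1-s)\le\frac\pi2\sqrt s$ on $[0,1]$.

Both of our main bounds rest on the following classical inequality.

**Lemma 1.** *Let $W=1$. Let $\phi$ be a rational function whose finite poles lie in $[-1,1]$, and suppose $\phi(z)\sim az^k$ at infinity, with $a\neq0$ and $k\in\mathbb Z$. Then*
$$\log|a|-k\log2\le\int\log|\phi|\,d\rho .$$

**Proof.** For every complex $z$ we have $\int\log|x-z|\,d\rho(x)\ge-\log2$, with equality for $z\in[-1,1]$ [9]. Apply this to each linear factor of $\phi$. $\square$

## III. Inference of one edge with latent variables

Consider $K$ networks $S^{(1)},\dots,S^{(K)}$. On the $k$-th network we record the observed entries of $R_k$ Gaussian signals. All signals are independent, and $R=\sum_kR_k$. The goal in [1] is to estimate the blocks $S^{(k)}_{\mathcal O}$ under three assumptions: (AS1) $H\ll O$; (AS2) the signals are stationary on the full networks; and (AS3) the GSOs and their pairwise differences are sparse.

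Our lower bound applies to that problem. It persists when every observed weight but one is revealed, and in this form we can match it.

Fix an $O\times O$ adjacency matrix $A$ with $\|A\|\le W$ and two observed nodes $i\ne j$. A *model with parameter $\theta$* is a pair $(S,C)$ such that:

- $S$ is an adjacency matrix with at most $H$ hidden nodes and $\|S\|\le W$;
- $S_{\mathcal O}=A+\theta E_{ij}$, and no observed node other than $i,j$ has a hidden neighbor;
- $C\succeq0$ is a polynomial in $S$.

The model *follows* a $\kappa$-regular function $f$ if $\|C\|\le2\kappa$ and $\operatorname{rank}(C-f(S))\le H$. Its power spectrum then equals $f$ at all but at most $H$ eigenvalues.

**Problem 1.** *Given the observed signals from $K$ models that have a common parameter $\theta$ and follow $f_1,\dots,f_K$ respectively, estimate $\theta$.*

Let $\mathrm{err}(R)$ be the infimum of the numbers $t$ for which some estimator satisfies $|\hat\theta-\theta|\le t$ with probability at least $0.9$ under every such family of models.

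An upper bound needs some restriction on the true power spectra. For the GMRF spectrum $f(x)=1/(z-x)$, a hidden node joined to $i,j$ with weights $(a,\pm a)$ adds $\mp a^2/z$ to entry $(i,j)$ of $C_{\mathcal O}^{-1}$. Switching the sign therefore has exactly the effect of changing $\theta$ by $2a^2/z$. A second GMRF with a different $z$ separates these two networks. We look instead for networks that no choice of regular filters separates well.

## IV. Hidden subnetworks with prescribed graph frequencies

We specify a hidden subnetwork through the eigenvectors that it adds. Let $W=1$, let $M$ be the desired symmetric observed block, and let $\mathcal B$ be a set of $b$ observed nodes. For $l=1,\dots,n$, suppose we are given a frequency $x_l\in[-1,1]$, a mass $\mu_l>0$, and a vector $w_l\in\mathbb R^O$ such that
$$\|w_l\|\le1,\qquad (x_lI-M)w_l\text{ is supported on }\mathcal B,\qquad \bar\mu:=\sum_l\mu_l<1 .$$
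Define
$$G=I-\sum_l\mu_lw_lw_l^\top,\qquad T=M-\sum_l\mu_lx_lw_lw_l^\top,\qquad J=G^{-1/2}TG^{-1/2}.\tag{2}$$

The matrix $[G^{1/2},\sqrt{\mu_1}w_1,\dots,\sqrt{\mu_n}w_n]$ has orthonormal rows. Append $n$ rows to obtain an orthogonal matrix $U$, and set $S_0=U\operatorname{diag}(J,x_1,\dots,x_n)U^\top$. For every function $h$,
$$h(S_0)_{\mathcal O}=G^{1/2}h(J)G^{1/2}+\sum_l\mu_lh(x_l)w_lw_l^\top .\tag{3}$$
Taking $h(x)=x$ shows that $S_0=\begin{bmatrix}M&B\\B^\top&D\end{bmatrix}$ for some $B$ and $D$.

We next check that the hidden nodes touch only $\mathcal B$. Let $z_l$ be the hidden part of the column of $U$ belonging to $x_l$, and let $Z=[z_1,\dots,z_n]$. Orthonormality of these columns and the eigenvector equation give
$$Z^\top Z\succeq(1-\bar\mu)I,\qquad Bz_l=\sqrt{\mu_l}\,(x_lI-M)w_l .\tag{4}$$
Thus $Z$ is invertible, and the rows of $B$ outside $\mathcal B$ vanish.

Orthogonal changes of the hidden coordinates preserve (3), and we use them to make the network sparse. Number the nodes of $\mathcal B$ as $1,\dots,b$ and the hidden nodes as $b+1,\dots,b+n$. For $k=1,2,\dots$, apply a Householder reflection on the coordinates from $k+b$ onward to clear column $k$ below position $k+b$. Earlier columns are unaffected, so this submatrix ends with bandwidth $b$.

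To remove self-loops, duplicate the hidden nodes:
$$S=\begin{bmatrix}M&B/\sqrt2&B/\sqrt2\\B^\top/\sqrt2&0&D\\B^\top/\sqrt2&D&0\end{bmatrix}.\tag{5}$$
Taking normalized sums and differences of the two copies turns $S$ into $S_0\oplus(-D)$. Hence $S$ satisfies (3) and has the same norm as $S_0$. Its $2n$ hidden nodes have degree at most $2b+1$.

Formula (3) shows how an edge can be concealed. The filter values at the new frequencies appear only through the products $\mu_lh(x_l)$. Suppose that we change the masses by amounts $\sigma_l$ satisfying
$$\sum_l\sigma_lw_lw_l^\top\approx0,\qquad\sum_l\sigma_lx_lw_lw_l^\top\approx\Theta,\tag{6}$$
and replace $M$ by $M+\Theta$. Then $G$ and $T$ barely move, and the unknown filter can compensate for the new masses exactly. It remains to find how accurately (6) can be solved.

## V. Theoretical results

### A. A lower bound for all estimators

Let $\Omega\subset[-W,W]$ be a union of $m$ closed intervals, possibly single points, that contains the spectrum of $A$. For $0<\tau\le1/2$, define
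$$\Gamma=\{x\in[-W,W]:\operatorname{dist}(x,\Omega)\ge\tau W\},\qquad\omega=1-\rho(\Gamma),$$
and assume $\omega<1$. If $\|A\|\le\lambda<W$, we may take $\Omega=[-\lambda,\lambda]$. Then $\omega\to\frac2\pi\arcsin(\lambda/W)$ as $\tau\to0$.

**Theorem 1.** *Let $0<\eta\le1/2$, $\|A\|\le(1-\eta)W$, and $0<\epsilon\le\tau$. Let $\Theta$ be an adjacency matrix supported on $\mathcal B\times\mathcal B$, where $|\mathcal B|=b$, such that*
$$\|\Theta\|_*\le\frac{e^{-8}}{40}\,\frac{\eta^2}{m^2}\,W\Big(\frac{\epsilon}{O^2}\Big)^{\omega}.$$
*Then there are adjacency matrices $S,S'$ of norm at most $W$, with $H\le c\,bm\log(1/\tau)\log(1/\epsilon)$ hidden nodes, that have the following properties.*

1. *$S_{\mathcal O}=A$ and $S'_{\mathcal O}=A+\Theta$.*
2. *The hidden nodes have degree at most $2b+1$ and no observed neighbors outside $\mathcal B$. Their edges lie in the fixed banded pattern of Section IV.*
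3. *For every $\kappa$ and every $\kappa$-regular $f$, there is a power spectrum $g$ with $|g/f-1|\le\eta$ and $\operatorname{rank}(g(S')-f(S'))\le H$ such that*
$$\|f(S)_{\mathcal O}-g(S')_{\mathcal O}\|_F\le\kappa\epsilon .$$

Appendix A gives the proof, whose outline is short. If (6) had no accurate solution, a separating hyperplane would produce a rational function that violates Lemma 1. Local polynomial approximation then reduces the solution to logarithmically many frequencies.

The two networks do not depend on $f$. This is why additional graphs carrying different filters do not remove the obstruction.

**Corollary 1.** *Let $A^{(1)},\dots,A^{(K)}$ satisfy the hypotheses on $A$ in Theorem 1 with common $W,\eta,\Omega,\tau$. Let $f_1,\dots,f_K$ be $\kappa$-regular, let $R\ge\tau^{-2}$, and suppose that*
$$|\theta|\le c\,\frac{\eta^2}{m^2}\,W\,(\kappa^2O^4R)^{-\omega/2}.\tag{7}$$
*Then there are two families of networks of norm at most $W$, with observed blocks $A^{(k)}$ and $A^{(k)}+\theta E_{ij}$, whose observed data are at total variation distance at most $0.1$. They have $H\le c\,m\log(1/\tau)\log(\kappa R)$ hidden nodes of degree at most five, attached only at $i,j$. The first family has power spectra $f_k$, and the second has power spectra $g_k$ as in Theorem 1.*

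*Consequently, for every estimator, one of the two families gives*
$$\sum_{k=1}^K\|\hat S^{(k)}_{\mathcal O}-S^{(k)}_{\mathcal O}\|_1\ge K|\theta|$$
*with probability at least $0.45$.*

The proof is in Appendix B. Fix $\kappa,\eta,m,\tau,\omega$ and $W$, and let $\log O\ll\log R\ll O$. Then both families satisfy (AS1) and (AS2). They satisfy (AS3) whenever the $A^{(k)}$ do, because the hidden edges lie in one pattern of at most $5H$ edges. They also agree on every observed column other than $i,j$, so normalizing such a column, as in [1], does not separate them.

In this range the error (7) exceeds $O^aR^{-1/2}$ for every fixed $a$. The bound of [1, Theorem 2] therefore cannot be improved to $\mathrm{poly}(O)/\sqrt R$ under (AS1)–(AS3), for any estimator. This is a worst-case statement, since the hidden weights are chosen as a function of $R$.

The loss of the parametric rate does not depend on negative weights.

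**Corollary 2.** *Let the $A^{(k)}$ be nonnegative with $\|A^{(k)}\|\le W/10$, let the $f_k$ be $\kappa$-regular, and let $R\ge100$. Then the conclusions of Corollary 1 hold with nonnegative networks and $H\le c\log(\kappa R)$ whenever*
$$0\le\theta\le c\,W(\kappa^2O^4R)^{-7/16}.$$

The proof, also in Appendix B, places the signed hidden subnetwork in the antisymmetric part of a nonnegative one.

### B. Stable recovery under hidden nodes

For the converse, the observed spectrum must be visible from the nodes $i,j$. For an interval $I$, let $\Pi(I)$ be the $2\times2$ submatrix on $\{i,j\}$ of the spectral projector of $A$ for $I$. Suppose that $\mathcal I$ is a finite family of disjoint intervals in $[-W,W]$ such that
$$\lambda_{\min}(\Pi(I))\ge\nu>0,\qquad\operatorname{tr}\Pi(I)\le\chi\,\lambda_{\min}(\Pi(I))\qquad(I\in\mathcal I).\tag{8}$$

We call $f$ a *$(\kappa,L)$-polynomial* if it is $\kappa$-regular and $x\mapsto f(Wx)$ is a polynomial of degree $L\ge1$ whose leading coefficient has modulus at least $1/\kappa$. Define
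$$\omega_-=\sum_{I\in\mathcal I}\rho(I)-40\sqrt\chi\,(H+L)\max_{I\in\mathcal I}\rho(I).$$

**Theorem 2.** *Assume (8) and $\omega_->0$. Let $(S,C)$ be a model with parameter $\theta$ that follows a $(\kappa,L)$-polynomial, and let $(S',C')$ be any model with parameter $\theta'$. If $\|C_{\mathcal O}-C'_{\mathcal O}\|\le\epsilon$, then*
$$|\theta-\theta'|\le c_L\kappa^2W\min\left\{\Big(\frac{\epsilon}{\sqrt\nu}\Big)^{\omega_-},\ \Big(\frac2{\omega_-}\Big)^{8(H+L)}\frac{\epsilon}{\sqrt\nu}\right\}.\tag{9}$$

Appendix C proves this by encoding the two models in a rational function whose leading coefficient is proportional to $\theta-\theta'$. That function is small on most of the intervals in $\mathcal I$. Lemma 1 then gives the first bound, and its low degree gives the second.

The competing model may have any nonnegative power spectrum, so an estimator based on (9) need not know $f$. Setting $\epsilon=0$ shows that the exact observed covariance determines $\theta$. Wherever Theorem 2 applies, Corollary 1 is therefore a statement about an identifiable edge.

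## VI. Evaluation on graph families

### A. Tori

Let $A$ be the adjacency matrix of the discrete torus with side $N$ and even degree $\Delta$, so that $O=N^{\Delta/2}$. Let $i,j$ be adjacent.

**Theorem 3.** *Fix $\Delta$, $W>\Delta$, $\kappa$, and $L$. Consider Problem 1 on the torus with $K\le O$ and $(\kappa,L)$-polynomials $f_k$, and let $N\to\infty$.*

1. *There is a constant $a$ such that $\mathrm{err}(R)\le O^aR^{-1/2}$ for all $R$ and all large $N$ if and only if $H\lesssim\log O$. When $W\ge10\Delta$, this also holds if the models are restricted to nonnegative weights.*
2. *With signed weights allowed, if $\log O\ll\log R\ll H\ll N$, then*
$$\mathrm{err}(R)=R^{-\frac1\pi\arcsin(\Delta/W)+o(1)}.$$

Appendix D verifies (8) and combines the two bounds. For this problem, the condition that preserves the parametric rate is thus $H\lesssim\log O$, which is exponentially stronger than (AS1). Part 2 also shows that the exponent in Corollary 1 cannot be improved for Problem 1 in general.

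### B. Random graphs

The experiments in [1] use Erdős–Rényi graphs. Their spectrum fills a small part of $[-W,W]$, so $\omega$ is small and a whole edge can be concealed.

**Corollary 3.** *Fix $p\in(0,1)$ and $\kappa$. Let $A$ be drawn from $G(O,p)$, and let $W=2pO$. With probability tending to one, the following holds for every pair $i\ne j$. There are two signed networks of norm at most $W$, with $H\lesssim\sqrt O\log^2O$ hidden nodes of degree at most five, whose observed graphs are $A$ and $A$ with the pair $(i,j)$ flipped.*

*For any $K$ and any $\kappa$-regular power spectra on $K$ copies of the first network, there are power spectra on the second such that every test has an error probability of at least $0.45$, unless*
$$R\ge O^{(\pi-o(1))\sqrt{pO/(1-p)}} .$$

The proof is in Appendix B. We do not claim a matching upper bound for these graphs.

## VII. Conclusion

A vanishing fraction of hidden nodes does not guarantee the parametric rate for inference from stationary signals. On the order of $\log R$ sparsely connected hidden nodes can already lower the error exponent, for all regular filters and any number of graphs. For one unknown edge of a torus under polynomial power spectra, we found both the critical order of $H$ and the exact exponent.

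Our upper bound assumes that the other observed weights are known, and it uses an exhaustive search. Removing these restrictions remains open, as does finding the best exponent for nonnegative weights.

## Appendix A: Proof of Theorem 1

Rescale so that $W=1$. Let $d(x)$ be the distance from $x$ to the spectrum of $A$, and set $t=e^{-8}m^{-2}(\epsilon/O^2)^\omega$. For a unit vector $u$, define
$$w(x)=d(x)(xI-A)^{-1}u,\qquad\gamma(x)=\big(w(x)w(x)^\top,\ x\,w(x)w(x)^\top\big).$$
Pairs of matrices carry the Frobenius inner product. On $[-1,1]$, away from the spectrum, $\|w(x)\|\le1$ and $\|\gamma(x)\|\le\sqrt2$.

**Lemma 2.** *There are at most $c\,m\log(1/\tau)\log(1/\epsilon)$ points $x_l\in\Gamma$ and real numbers $\sigma_l$ such that*
$$\sum_l|\sigma_l|\le1,\qquad\Big\|\sum_l\sigma_l\gamma(x_l)-(0,tuu^\top)\Big\|\le9\epsilon .$$

**Proof.** We first bound $\Lambda:=\exp\big(2\int\log(1/d)\,d\rho\big)$. The set $\{d<r\}\cap\Gamma$ lies outside $\Omega$ and within distance $r$ of it, so its length is at most $2mr$. The set $\{d<r\}\setminus\Gamma$ has length at most $2Or$ and $\rho$-measure at most $\omega$. By (1),
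$$\begin{aligned}\int\log\frac1d\,d\rho&\le\int_0^\infty\Big(\min\{1,\sqrt m\,e^{-s/2}\}+\min\{\omega,\sqrt O\,e^{-s/2}\}\Big)ds\\&\le\log m+\omega\log O+4 .\end{aligned}$$
Hence $t\Lambda\le\epsilon^\omega$.

We claim that $(0,tuu^\top)$ is within distance $\epsilon$ of the convex hull of $\pm\gamma(\Gamma)$, which is compact. Otherwise there is a pair $Y=(Y_0,Y_1)$ of unit norm such that, with $y=u^\top Y_1u$,
$$ty>\epsilon+\max_{x\in\Gamma}|\langle Y,\gamma(x)\rangle|.\tag{10}$$
Consider
$$\phi(z)=u^\top(zI-A)^{-1}(Y_0+zY_1)(zI-A)^{-1}u .$$
Its poles lie in $[-1,1]$, and $\phi(z)\sim y/z$ at infinity. The quantity $d(x)^2|\phi(x)|=|\langle Y,\gamma(x)\rangle|$ is at most $ty$ on $\Gamma$ and at most $\sqrt2$ on the rest of $[-1,1]$. Lemma 1 yields
$$\log(2y)\le(1-\omega)\log(ty)+\omega\log\sqrt2+\log\Lambda .$$
Therefore $(ty)^\omega\le t\Lambda\le\epsilon^\omega$, which contradicts (10). This proves the claim.

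It remains to reduce the number of points. Call $a\pm\tau(3/2)^k$ a *center* if $a$ is an endpoint of one of the intervals of $\Omega$, $k\ge0$ is an integer, and $\tau(3/2)^k\le2$. There are at most $c\,m\log(1/\tau)$ centers.

Given $x\in\Gamma$, let $a$ be a nearest point of $\Omega$. Assign to $x$ a center $x_0$ between $a$ and $x$ with $|x-a|\le\frac32|x_0-a|$. The point $a$ is also nearest to $x_0$, so $d(x_0)\ge|x_0-a|\ge2|x-x_0|$. Thus $Q=(x_0-x)(x_0I-A)^{-1}$ has norm at most $1/2$. With $\ell=\lceil\log_2(1/\epsilon)\rceil$, put
$$\tilde w(x)=d(x)\sum_{k=0}^{\ell-1}Q^k(x_0I-A)^{-1}u=(I-Q^\ell)w(x),$$
and define $\tilde\gamma$ from $\tilde w$ as $\gamma$ was defined from $w$. Then $\|\tilde w-w\|\le\epsilon$ and $\|\tilde\gamma-\gamma\|\le4\epsilon$.

For a fixed center, $\tilde\gamma(x)/d(x)^2$ is a polynomial in $x$ of degree less than $2\ell$. So $\tilde\gamma(\Gamma)$ spans a space of dimension at most $c\,m\ell\log(1/\tau)$. Take the convex combination supplied by the claim, replace $\gamma$ by $\tilde\gamma$, reduce its support by Carathéodory's theorem, and return to $\gamma$. The total error is at most $\epsilon+4\epsilon+4\epsilon$. $\square$

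**Choice of frequencies.** Write $\Theta=\sum_{k=1}^b\theta_ku_ku_k^\top$ with orthonormal vectors $u_k$ supported on $\mathcal B$. Apply Lemma 2 to each $u_k$, multiply its coefficients by $\theta_k/t$, and collect the nonzero terms. By hypothesis $\|\Theta\|_*/t\le\eta^2/40$. We obtain $n\le c\,bm\log(1/\tau)\log(1/\epsilon)$ triples $(x_l,w_l,\sigma_l)$ with $\sum_l|\sigma_l|\le\eta^2/40$ and
$$\Big\|\sum_l\sigma_lw_lw_l^\top\Big\|_F<\zeta,\qquad\Big\|\sum_l\sigma_lx_lw_lw_l^\top-\Theta\Big\|_F<\zeta,\qquad\zeta:=\frac{\eta\epsilon}4 .\tag{11}$$
These inequalities are strict. Moving the points slightly within $[-1,1]$, and updating $w_l=w(x_l)$, we may assume that the $x_l$ are distinct and that $d(x_l)\ge\tau/2$. Both $(x_lI-A)w_l$ and $(x_lI-A-\Theta)w_l$ are supported on $\mathcal B$.

**The two networks.** For $s\in[2/\eta,3/\eta]$, let $\mu_l=s|\sigma_l|$ and $\mu_l'=\mu_l+\sigma_l$. These masses are positive, each family sums to at most $\eta/10$, and $|\mu_l/\mu_l'-1|\le1/(s-1)\le\eta$.

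Apply Section IV to $(A,\mu)$ and to $(A+\Theta,\mu')$, marking the second construction with primes. By (11), both $\|G-G'\|_F$ and $\|T-T'\|_F$ are below $\zeta$. The spectra of $G,G'$ lie in $[1-\eta/10,1]$, and
$$\|T\|,\ \|T'\|\le1-\eta+\eta/10+\zeta\le1-\eta/10 .$$
Hence $\|J\|,\|J'\|\le1$, and so $\|S\|,\|S'\|\le1$. Properties 1 and 2 follow with $H=2n$.

We choose $s$ so that no $x_l$ is an eigenvalue of $J'$. To see that this is possible, note that $\det(x_lG'-T')$ is a polynomial in $s$. At $s=0$ the matrix differs from $x_lI-A$ by at most $2\zeta\le\tau/4<d(x_l)$ in norm. The polynomial is therefore nonzero, and only finitely many values of $s$ are excluded.

**The second power spectrum.** Set $g(x_l)=f(x_l)\mu_l/\mu'_l$, and let $g=f$ elsewhere. Then $|g/f-1|\le\eta$ and $g(J')=f(J')$. The latter equality gives $\operatorname{rank}(g(S')-f(S'))\le H$. The sums in (3) cancel, leaving
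$$f(S)_{\mathcal O}-g(S')_{\mathcal O}=G^{1/2}f(J)G^{1/2}-G'^{1/2}f(J')G'^{1/2}.\tag{12}$$

For symmetric $X,Y$ and a Lipschitz function $h$, we have $\|h(X)-h(Y)\|_F\le\operatorname{Lip}(h)\|X-Y\|_F$. This follows by comparing the entries of the two differences between an eigenbasis of $X$ and one of $Y$.

The functions $x^{\pm1/2}$ are $0.55$-Lipschitz on $[0.95,1]$. Replacing one factor at a time in (2) gives $\|J-J'\|_F\le3\zeta$. Doing the same in (12) bounds its Frobenius norm by $1.1\kappa\zeta+3\kappa\zeta\le\kappa\epsilon$. $\square$

## Appendix B: Proofs of Corollaries 1–3

**Corollary 1.** Apply Theorem 1 to each $A^{(k)}$ with $\Theta=\theta E_{ij}$ and $\epsilon=1/(5\kappa\sqrt R)$. Since $\|\Theta\|_*=2|\theta|$, condition (7) with a small enough constant implies the hypothesis. Pad with isolated hidden nodes so that all networks have the same size.

For each $k$, the observed covariances $\Sigma,\Sigma'$ satisfy $\Sigma\succeq I$ and $\|\Sigma-\Sigma'\|_F\le\kappa\epsilon\le1/5$. Let $y_1,\dots,y_O$ be the eigenvalues of $\Sigma^{-1/2}(\Sigma'-\Sigma)\Sigma^{-1/2}$. Then
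$$\mathrm{KL}\big(\mathcal N(0,\Sigma')\,\|\,\mathcal N(0,\Sigma)\big)=\tfrac12\sum_l\big(y_l-\log(1+y_l)\big)\le\tfrac12\sum_ly_l^2\le\tfrac12\kappa^2\epsilon^2 .$$
The divergence for all $R$ signals is at most $1/50$. Pinsker's inequality bounds the total variation distance by $0.1$.

The two error probabilities of any test thus sum to at least $0.9$. The two targets are at $\ell_1$ distance $2K|\theta|$, and the last assertion follows by considering the test that selects the target nearer to the estimate. $\square$

**Corollary 2.** Let $W=1$ and fix $A=A^{(k)}$. Form $\tilde A$ by adding an auxiliary node with diagonal entry $0.7$ and weight $0.05$ to each of $i,j$. Its spectrum lies in $[-0.2,0.2]\cup[0.6,0.8]$. Choose
$$\Omega=[-1,-0.6]\cup[-0.2,0.2]\cup[0.6,1],\qquad\tau=0.1,\qquad\eta=1/400 .$$
Then $\Gamma=\{0.3\le|x|\le0.5\}$ and $\omega\le1-0.4/\pi<7/8$.

The construction of $S_0,S_0'$ in Appendix A does not use a zero diagonal, so we apply it to $\tilde A$. By (4), every unit hidden vector has squared projection at least $1-\eta/10$ on the eigenvectors belonging to the $x_l$. Since we may take $|x_l|\le0.6$, this gives $\|D\|\le0.7$. Also by (4),
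$$\|B\|_F^2\le\frac{4\eta/10}{1-\eta/10}\le\frac\eta2 .$$
The same bounds hold for $D'$ and $B'$. If $n=0$, add one isolated hidden node.

Rotate the hidden coordinates so that $D$ and $D'$ are diagonal. As $\|B\|_F^2+\|B'\|_F^2\le0.05^2$, there is a vector $v$ of norm $0.05$ whose $l$-th entry is at least the modulus of every entry in column $l$ of $B$ and $B'$. Delete the zero auxiliary row from $B$ and $B'$, and put $F=(e_i+e_j)v^\top$.

Consider the matrix with observed block $A$ and with coupling and hidden blocks
$$\frac1{\sqrt2}\big[\,F+B,\ \ F-B\,\big],\qquad\frac12\begin{bmatrix}0.7I+D&0.7I-D\\0.7I-D&0.7I+D\end{bmatrix}.$$
It is entrywise nonnegative. Normalized sums and differences turn these blocks into $[F,B]$ and $\operatorname{diag}(0.7I,D)$. Rotating $v$ onto a coordinate axis then recovers the auxiliary node. So the matrix equals $S_0\oplus0.7I_{n-1}$ up to an orthogonal change of coordinates that fixes the $O$ observed nodes.

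Apply the duplication (5) to remove self-loops, and treat the primed network in the same way. The resulting networks are nonnegative and have $4n$ hidden nodes of degree at most four. Their observed covariances are principal submatrices of those compared in (12). The proof of Corollary 1 now applies. $\square$

**Corollary 3.** By the theorem of Füredi and Komlós [15], with probability tending to one the largest eigenvalue of $A$ is $(1+o(1))pO$, and all others have modulus at most $(2+o(1))\sqrt{p(1-p)O}$. Let $\Omega$ consist of that point and that interval, and take $\eta=1/4$ and $\tau=1/O$. Then
$$\omega=\Big(\frac2\pi+o(1)\Big)\sqrt{\frac{1-p}{pO}} .$$
Condition (7) allows $|\theta|=1$ at $R_0=\lfloor\kappa^{-2}O^{-4}(cW)^{2/\omega}\rfloor$, which has the stated size. The construction uses $H\lesssim\log O\,\log R_0\lesssim\sqrt O\log^2O$ hidden nodes. Using fewer than $R_0$ signals cannot increase the total variation distance. $\square$

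## Appendix C: Proof of Theorem 2

Rescale so that $W=1$, and write $f(x)=\sum_{k\le L}a_kx^k$. Then $\sum_k|a_k|\le c_L\kappa$ and $|a_L|\ge1/\kappa$. Since $|\theta-\theta'|\le2$, we may assume $\theta\ne\theta'$ and $0<\epsilon<\sqrt\nu\le1$; the case $\epsilon=0$ follows by taking a limit. Observed vectors are padded with zeros when $S$ or $S'$ acts on them.

**The polynomial part.** Define $Vy=(Sy)_{\mathcal O}-Ay_{\mathcal O}$, and define $V'$ from $S'$ in the same way. Both maps have norm at most $2$, and their values are supported on $\{i,j\}$. By induction, for every observed vector $y$,
$$(S^ky)_{\mathcal O}=A^ky+\sum_{\ell=0}^{k-1}A^\ell VS^{k-1-\ell}y .$$
Hence $X:=f(S)_{\mathcal O}-f(S')_{\mathcal O}$ has rank at most $2L$, and
$$Xe_j=\sum_{\ell=0}^{L-1}A^\ell\beta_\ell,\qquad\beta_{L-1}=a_L(\theta-\theta')e_i,\tag{13}$$
where each $\beta_\ell$ is supported on $\{i,j\}$ and has norm at most $c_L\kappa$.

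**The exceptional frequencies.** Let $Y=C-f(S)$ and $Y'=C'-f(S')$. Then
$$Y'_{\mathcal O}=X+Y_{\mathcal O}+(C'_{\mathcal O}-C_{\mathcal O}).$$
The hidden rows and columns of $Y'$ contribute rank at most $2H$. So $Y'$ is within $\epsilon$ of a matrix of rank at most $3H+2L$, and at most that many of its eigenvalues exceed $\epsilon$ in modulus.

Expand $Y$ and $-Y'$ in orthonormal eigenbases of $S$ and $S'$ respectively. Keep the nonzero terms of $Y$ and the terms of $-Y'$ that exceed $\epsilon$ in modulus. This gives
$$\Big\|X+\sum_{l=1}^rh_lw_lw_l^\top\Big\|\le2\epsilon,\qquad r\le4H+2L.\tag{14}$$
Here $w_l$ is the observed part of a unit eigenvector of $S$ or $S'$ with eigenvalue $x_l\in[-1,1]$. In particular, $(x_lI-A)w_l$ is supported on $\{i,j\}$. Since $C,C'\succeq0$ and $|f|\le\kappa$, we also have
$$\sum_l|h_l|w_lw_l^\top\preceq C_{\mathcal O}+C'_{\mathcal O}+2\kappa I\preceq7\kappa I.\tag{15}$$

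Define a rational function with values in the plane of $e_i,e_j$ by
$$\xi(z)=\sum_{\ell=0}^{L-1}z^\ell\beta_\ell+\sum_{l=1}^r\frac{h_l\,w_l^\top e_j}{x_l-z}\,(x_lI-A)w_l .$$
Let $(\lambda_k,v_k)$ be an orthonormal eigensystem of $A$. If $\lambda_k$ differs from every $x_l$, then (13) gives
$$v_k^\top\xi(\lambda_k)=v_k^\top\Big(X+\sum_lh_lw_lw_l^\top\Big)e_j .$$
Summing over these $k$ and using (14),
$$\sum_k\big(v_k^\top\xi(\lambda_k)\big)^2\le4\epsilon^2.\tag{16}$$

**Smallness on most intervals.** Put $\epsilon_1=4\epsilon/\sqrt\nu$ and $r'=r+L-1\le4(H+L)$. Over the denominator $\prod_l(z-x_l)$, the numerator of $\xi$ has degree at most $r'$.

Choose $q=\lceil2\pi\sqrt\chi\rceil$ equally spaced lines through the origin, none of which contains the whole curve $\xi$. This is possible because $\xi\not\equiv0$. Call a real point *bad* in any of three cases:

- it is one of the $x_l$;
- $\xi$ lies on one of the $q$ lines there;
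- it is an isolated solution of $\|\xi\|=\epsilon_1$.

Since $\chi\ge2$, there are at most $(q+3)r'\le40\sqrt\chi\,(H+L)$ bad points.

Let $I\in\mathcal I$ contain no bad point. We claim that $\|\xi\|\le\epsilon_1$ on $I$. Otherwise $\|\xi\|>\epsilon_1$ throughout $I$, by continuity. Moreover $\xi$ stays in one sector of angle $\pi/q$, so $\hat\xi=\xi/\|\xi\|$ stays within $\pi/q$ of a fixed unit vector. The triangle inequality and (8) give
$$\Big(\sum_{\lambda_k\in I}\big(v_k^\top\hat\xi(\lambda_k)\big)^2\Big)^{1/2}\ge\sqrt{\lambda_{\min}(\Pi(I))}-\frac\pi q\sqrt{\operatorname{tr}\Pi(I)}\ge\frac{\sqrt\nu}2 .$$
The sum in (16) would then exceed $\epsilon_1^2\nu/4=4\epsilon^2$, a contradiction. Thus $\|\xi\|\le\epsilon_1$ on a set $F\subset[-1,1]$ with $\rho(F)\ge\omega_-$.

**The first bound.** Let $\phi=e_i^\top\xi$, so that $\phi(z)\sim a_L(\theta-\theta')z^{L-1}$ at infinity. This function is a polynomial bounded by $c_L\kappa$ on $[-1,1]$, plus a sum $\sum_lb_l/(x_l-z)$. By (15) and the Cauchy–Schwarz inequality,
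$$\sum_l|b_l|\le\sum_l|h_l|\,|w_l^\top e_j|\,\big(|w_l^\top e_i|+|w_l^\top Ae_i|\big)\le14\kappa .$$

Boole's identity [16] states that, for positive $b_l$ and $y$, the real set where $|\sum_lb_l/(x_l-x)|>y$ has length $2\sum_lb_l/y$. Apply it separately to the positive and negative coefficients. We obtain a number $\Lambda=c_L\kappa\ge4$ such that
$$|\{x\in[-1,1]:|\phi(x)|>\Lambda y\}|\le1/y\qquad(y\ge1).$$
By (1), $\int\log^+(|\phi|/\Lambda)\,d\rho\le\int_0^\infty e^{-s/2}ds=2$. On $F$ we have $|\phi|/\Lambda\le\epsilon/\sqrt\nu<1$. Lemma 1 now gives
$$2^{1-L}|a_L|\,|\theta-\theta'|\le e^2\Lambda\,(\epsilon/\sqrt\nu)^{\omega_-},$$
which implies the first bound in (9).

**The second bound.** The polynomial $\phi(z)\prod_l(z-x_l)$ has degree $r'$ and leading coefficient $a_L(\theta-\theta')$. Its modulus on $F$ is at most $2^r\epsilon_1$.

Pólya's theorem [17] states that a monic polynomial of degree $k\ge1$ has modulus at most $y$ on a real set of length at most $4(y/2)^{1/k}$. It follows that
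$$|a_L|\,|\theta-\theta'|\le(8/|F|)^{r'}\epsilon_1,$$
and this is immediate if $r'=0$. By (1), $|F|\ge2\omega_-^2$. Together with $r'\le4(H+L)$, this gives the second bound. $\square$

## Appendix D: Proof of Theorem 3

**The spectral condition.** The eigenvalues of the torus are the sums $\sum_{l=1}^{\Delta/2}2\cos(2\pi k_l/N)$. Increasing one $k_l$ by one changes the sum by at most $4\pi/N<13/N$. Such steps lead from $\Delta$ to a value at most $-\Delta\cos(\pi/N)$.

Fix $\delta\in(0,1)$. Let $\mathcal I$ be a maximal row of consecutive half-open intervals of length $13/N$ in $[-(1-\delta)\Delta,(1-\delta)\Delta]$. For large $N$, each contains an eigenvalue.

The automorphisms of the torus act transitively on ordered edges. The projector for an eigenvalue $\lambda$ of multiplicity $k$ therefore has constant diagonal and a constant value on edges. Its trace and the eigenvector equation show that its submatrix on $\{i,j\}$ is
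$$\frac kO\begin{bmatrix}1&\lambda/\Delta\\\lambda/\Delta&1\end{bmatrix}.$$
Hence (8) holds with $\nu=\delta/O$ and $\chi=2/\delta$. Each interval has $\rho$-measure $\lesssim1/N$. If $H\ll N$, it follows that
$$\omega_-\to\frac2\pi\arcsin\frac{(1-\delta)\Delta}W .\tag{17}$$

**Upper bounds.** Choose a graph with $R_k\ge R/K$, and let $\hat C$ be its observed sample covariance. For Gaussian signals,
$$\mathbb E\|\hat C-C_{\mathcal O}\|_F^2=\frac{(\operatorname{tr}C_{\mathcal O})^2+\operatorname{tr}(C_{\mathcal O}^2)}{R_k}\le\frac{8\kappa^2O^2}{R_k}.$$
By Markov's inequality, $\|\hat C-C_{\mathcal O}\|_F\le9\kappa O/\sqrt{R_k}$ with probability at least $0.9$.

Fix a countable list of models whose observed covariances are dense among those of all models. Output the parameter of the first one whose Frobenius distance to $\hat C$ is within $R_k^{-1/2}$ of the infimum. On the event above, Theorem 2 applies with $\epsilon=19\kappa O\sqrt{K/R}$.

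If $H\lesssim\log O$, the second bound in (9) is at most $O^aR^{-1/2}$ for a constant $a$. Under the hypotheses of part 2, the first bound is $R^{-\omega_-/2+o(1)}$. Using (17) and letting $\delta\to0$ gives the stated exponent.

**Lower bounds.** Suppose $\log O\ll\log R\ll H$. Apply Corollary 1 with $\Omega=[-\Delta,\Delta]$, $\eta=\min\{1/2,1-\Delta/W\}$, and a small fixed $\tau$. For large $N$, both families have at most $H$ hidden nodes and follow the $f_k$. Therefore $\mathrm{err}(R)\ge R^{-\omega/2-o(1)}$. Letting $\tau\to0$ completes part 2.

If $H/\log O$ is unbounded, pass to a subsequence on which it diverges, and take $R=\lceil\exp\sqrt{H\log O}\,\rceil$. The preceding lower bound applies, since it did not use $H\ll N$. As $\omega<1$, it eventually exceeds $O^aR^{-1/2}$ for every fixed $a$. For nonnegative weights and $W\ge10\Delta$, use Corollary 2 in place of Corollary 1. This completes part 1. $\square$

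## References

[1] M. Navarro, S. Rey, A. Buciulea, A. G. Marques, and S. Segarra, "Joint network topology inference in the presence of hidden nodes," *IEEE Trans. Signal Process.*, 2024; arXiv:2306.17364.

[2] A. G. Marques, S. Segarra, G. Leus, and A. Ribeiro, "Stationary graph processes and spectral estimation," *IEEE Trans. Signal Process.*, 2017.

[3] S. Segarra, A. G. Marques, G. Mateos, and A. Ribeiro, "Network topology inference from spectral templates," *IEEE Trans. Signal Inf. Process. Netw.*, 2017.

[4] M. Navarro, Y. Wang, A. G. Marques, C. Uhler, and S. Segarra, "Joint inference of multiple graphs from matrix polynomials," *J. Mach. Learn. Res.*, 2022.

[5] A. Buciulea, S. Rey, and A. G. Marques, "Learning graphs from smooth and graph-stationary signals with hidden variables," *IEEE Trans. Signal Inf. Process. Netw.*, 2022.

[6] A. Buciulea et al., "Online network inference from graph-stationary signals with hidden nodes," arXiv:2409.08760, 2024.

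[7] V. Chandrasekaran, P. A. Parrilo, and A. S. Willsky, "Latent variable graphical model selection via convex optimization," *Ann. Statist.*, 2012.

[8] C. Peng and X. Shen, "Robust latent variable graphical models: Exact recovery and fundamental limits," arXiv:2610.27010, 2026.

[9] T. Ransford, *Potential Theory in the Complex Plane*. Cambridge Univ. Press, 1995.

[10] L. Demanet and A. Townsend, "Stable extrapolation of analytic functions," *Found. Comput. Math.*, 2019.

[11] Y. Grabovsky and N. Hovsepyan, "Optimal error estimates for analytic continuation in the upper half-plane," *Comm. Pure Appl. Math.*, 2021.

[12] O. Lepski, A. Nemirovski, and V. Spokoiny, "On estimation of the $L_r$ norm of a regression function," *Probab. Theory Related Fields*, 1999.

[13] F. Gesztesy and G. Teschl, "Commutation methods for Jacobi operators," *J. Differential Equations*, 1996.

[14] J. Kempe, A. Kitaev, and O. Regev, "The complexity of the local Hamiltonian problem," *SIAM J. Comput.*, 2006.

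[15] Z. Füredi and J. Komlós, "The eigenvalues of random symmetric matrices," *Combinatorica*, 1981.

[16] L. H. Loomis, "A note on the Hilbert transform," *Bull. Amer. Math. Soc.*, 1946.

[17] M. Aigner and G. M. Ziegler, "A theorem of Pólya on polynomials," in *Proofs from THE BOOK*. Springer.
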